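# Stochastic Optimization by Simulation: A Short Convexity Proof of Convergence for the GI/G/1 Queue in Steady-State

Claude

*Autonomous unpublished manuscript*

## Abstract

L'Ecuyer, Giroux and Glynn proved that stochastic approximation, driven by any of several derivative estimators, minimizes the steady-state sojourn time of a GI/G/1 queue plus a smooth, strictly convex cost. We give a short proof of their theorem under hypotheses implied by theirs. Service times are convex and differentiable in a scalar parameter and are dominated by a stable, light-tailed law. Their derivatives have an envelope with a finite fourth moment. Likelihood ratio estimators also require a regular density. With suitable step sizes and growing run lengths, the finite-difference, likelihood ratio and perturbation analysis algorithms converge almost surely. If the perturbation analysis accumulator is carried across iterations, convergence holds in mean square for arbitrary deterministic run lengths and any vanishing, nonsummable steps. The proof rests on one pathwise subgradient inequality and one Chernoff bound.

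## Résumé

Nous donnons une preuve courte du théorème de convergence de L'Ecuyer, Giroux et Glynn pour l'optimisation d'une file GI/G/1, sous des hypothèses de convexité, de stabilité, de moments et de régularité qui découlent des leurs. Elle repose sur une inégalité de sous-gradient trajectorielle et une borne de Chernoff.

## I. Introduction

A queue can be optimized while it is being simulated. One serves some customers, estimates the derivative of the cost, moves the parameter a little, and continues. L'Ecuyer, Giroux and Glynn [14] (see also the journal version [15]) justified this stochastic approximation (SA) procedure for the GI/G/1 queue. Their main theorem is stated in Propositions 3, 5, 6 and 7 of [14], and extended beyond scale parameters in Proposition 8 there. It has two parts. When the run length grows suitably, SA converges almost surely with finite differences (FD), likelihood ratios (LR) or infinitesimal perturbation analysis (IPA). When the IPA accumulator is retained, SA converges in probability even with a fixed run length.

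The proof in [14] goes through twelve auxiliary propositions, which establish, among other things, that the finite-horizon derivatives converge uniformly. It then invokes the differential equation method of Kushner and Clark [11]. The fixed-length case also needs the invariant measure method of Kushner and Shwartz [12], and hence weak continuity and tightness for an enlarged Markov chain.

The IPA algorithm has been analyzed many times. Fu [7] used regeneration. Chong and Ramadge [4] allowed general update times, Tang and Chen [21] proved a strong law for the noise with a fixed number of customers per update, and Chong [3] gave a simplified account. Kushner and Vázquez-Abad [13] developed a general weak convergence theory. More recently, Che, Dong and Tong [2] obtained rates from Wasserstein contraction and Lipschitz continuity of the transition kernel. Li, Liang, Chen and Zhang [16] obtained rates from a Poisson equation, under strong convexity. Several of these works reach conclusions, such as rates, that we do not seek. We cite them for their results and general methods; our detailed comparison is with [14].

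The usual task is to show that the IPA accumulator averages out to the steady-state derivative. This is delicate because the accumulator jumps whenever a change of parameter merges two busy periods. We avoid that task. A sojourn time is a maximum of partial sums, so it is convex in the *whole sequence* of past parameter values. The accumulator $D_i$ of customer $i$ therefore satisfies, on every path,

$$(\text{current parameter}-\theta^*)\,D_i\ \ge\ (\text{actual sojourn time})-(\text{sojourn time under }\theta^*)-(\text{remainder}),$$

where the remainder measures how far the parameter has moved during the current busy period. A lower bound of this kind is all that SA needs. Moreover, the sojourn times on the right are Lipschitz in the parameters. No continuity of the accumulator, transition kernel, Poisson equation or limiting differential equation enters. The same lower bound, in finite-horizon form, handles the other estimators without any uniform convergence of derivatives.

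The ingredients have antecedents. The maximum formula comes from Lindley's recursion [17]. Hu [9], Glynn [8] and Robinson [19] used pathwise convexity to prove consistency of IPA at a fixed parameter, and Shapiro and Wardi [20] used it for descent with increasing precision. Our convergence criterion is a form of the stochastic quasigradient argument [6, 18]. Convexity in a slowly moving sequence of decisions underlies online optimization with memory [1, 10], and conditioning on a lagged iterate is standard for dependent data [5]. The change of measure for LR and the bound for ratio estimators follow [14], and are proved again here. Our contribution is to combine these ideas so that the steady-state analysis of the derivative process disappears from the fixed-length case and the other cases reduce to short computations.

Section II gives the model and the criterion. Section III states the theorem, estimator by estimator, as Propositions 4–7. Section IV checks that the hypotheses of [14] imply ours. The appendices contain the proofs. Besides standard inequalities and dominated convergence, they use the convergence of $L^2$-bounded martingales and, for the two regenerative estimators only, the renewal-reward theorem.

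## II. The GI/G/1 queue

### A. The model

Let $\bar\Theta=[\ell_0,u_0]$ and $\Theta=[\ell_1,u_1]$, with $\ell_0<\ell_1<u_1<u_0$. The inputs are two independent i.i.d. sequences: uniform variates $U_i$ and interarrival times $\nu_i\ge0$. At parameter $\theta\in\bar\Theta$, customer $i$ has service time $\zeta_i=f(\theta,U_i)\ge0$. The waiting times $W_i$ and sojourn times $X_i$ obey

$$W_1=s,\qquad X_i=W_i+\zeta_i,\qquad W_{i+1}=(X_i-\nu_i)^+ .$$

Initial states $s$ lie in a fixed interval $[0,c]$. Put

$$h_t=\sum_{i=1}^tX_i,\qquad w_t(\theta,s)=E_{\theta,s}[h_t],\qquad w(\theta)=\lim_{t\to\infty}w_t(\theta,s)/t .$$

The objective is $\alpha=w+C$, to be minimized over $\Theta$. A prime denotes differentiation in $\theta$, and $\|\cdot\|_p$ is the $L^p$ norm.

**Assumption A.**

*(i) For each $u$, the function $f(\cdot,u)$ is convex and differentiable on $\bar\Theta$.*

*(ii) There are envelopes $\bar f(u)\ge f(\theta,u)$ and $\Gamma(u)\ge|f'(\theta,u)|$, valid for all $\theta\in\bar\Theta$, such that*

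$$E\bar f(U_1)<E\nu_1<\infty,\qquad Ee^{\eta\bar f(U_1)}<\infty\ \text{ for some }\eta>0,\qquad E\,\Gamma(U_1)^4<\infty .$$

*(iii) $C$ is strictly convex and continuously differentiable on $\bar\Theta$.*

Let $v_i$ be the largest $k\le i$ such that $k=1$ or $W_k=0$. This customer opens the busy period of customer $i$. The IPA accumulator and its sum are

$$D_i=\sum_{j=v_i}^iZ_j,\qquad h'_t=\sum_{i=1}^tD_i,\tag{1}$$

where $Z_j$ is $f'(\cdot,U_j)$ evaluated at the parameter used for customer $j$. When $s=0$, we write $\tau$ for the number of customers in the first busy cycle.

### B. The algorithm

Starting from $\theta_1\in\Theta$, independent of the inputs, SA computes

$$\theta_{n+1}=\pi_\Theta(\theta_n-\gamma_nY_n),\tag{2}$$

where $\pi_\Theta$ is the projection on $\Theta$ and $Y_n$ is obtained by simulation. Throughout, the steps are deterministic and satisfy

$$\gamma_n>0,\qquad\gamma_n\to0,\qquad\textstyle\sum_n\gamma_n=\infty .$$

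The run lengths $t_n\ge1$ are also deterministic. Let $E_n$ denote expectation given the history at the start of iteration $n$, which includes $\theta_n$ and the current state $s_n$. Each subrun uses inputs that are independent of this history and of its own initial state, taken jointly.

### C. A convergence criterion

**Proposition 1.** *Let $\alpha$ be continuous on $\Theta$ with a unique minimizer $\theta^*$, and put $\Delta(\theta)=\alpha(\theta)-\alpha(\theta^*)$.*

*(a) If $\sup_nEY_n^2<\infty$ and $\liminf_nE[(\theta_n-\theta^*)Y_n-\Delta(\theta_n)]\ge0$, then $E(\theta_n-\theta^*)^2\to0$.*

*(b) Let $Y_n=G_n+\epsilon_n$, where the $\epsilon_n$ are martingale differences ($E_n\epsilon_n=0$) with*

$$\textstyle\sum_n\gamma_n^2(1+E\epsilon_n^2)<\infty .\tag{3}$$

*Suppose that, almost surely, $(G_n)$ is bounded and $\liminf_n[(\theta_n-\theta^*)G_n-\Delta(\theta_n)]\ge0$. Then $\theta_n\to\theta^*$ almost surely.* ∎

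### D. Convexity and finite horizons

Recall that $g$ is a subgradient of $\varphi$ at $\theta$ if $\varphi(\theta')\ge\varphi(\theta)+g(\theta'-\theta)$ for all $\theta'\in\bar\Theta$.

**Proposition 2.** *Under Assumption A, the limit $w$ exists and does not depend on $s$. There is a constant $K$ such that, for all $t\ge1$, $s\in[0,c]$ and $\theta\in\bar\Theta$:*

*(a) $E_{\theta,s}[h'_t/t]$ is a subgradient of $w_t(\cdot,s)/t$ at $\theta$, and $\|h'_t/t\|_2\le K$. Both $w_t(\cdot,s)/t$ and $w$ are convex and $K$-Lipschitz.*

*(b) $|w_t(\theta,s)-t\,w(\theta)|\le K$.*

*(c) $\mathrm{Var}_{\theta,s}(h_t)\le Kt$.* ∎

Thus $\alpha$ is continuous and strictly convex, and has a unique minimizer $\theta^*$ in $\Theta$. All our almost sure results come from the next statement.

**Proposition 3.** *Under Assumption A, let*

$$Y_n=C'(\theta_n)+g_n+\beta_n+\epsilon_n,$$

*where $\beta_n\to0$ almost surely and the $\epsilon_n$ are martingale differences satisfying (3). Suppose that either*

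*(i) $g_n$ is a subgradient of $w$ at $\theta_n$; or*

*(ii) $g_n$ is a subgradient of $w_{t_n}(\cdot,s_n)/t_n$ at a point $\xi_n\in\Theta$, where $s_n\in[0,c]$, $t_n\to\infty$ and $\xi_n-\theta_n\to0$.*

*Then $\theta_n\to\theta^*$ almost surely.*

PROOF. The points of $\Theta$ are interior to $\bar\Theta$, so $|g_n|\le K$. In case (ii), the subgradient inequality and Proposition 2 give

$$(\theta_n-\theta^*)g_n\ \ge\ w(\theta_n)-w(\theta^*)-2K|\xi_n-\theta_n|-2K/t_n .$$

In case (i), this holds without the last two terms. Add $(\theta_n-\theta^*)C'(\theta_n)\ge C(\theta_n)-C(\theta^*)$ and apply Proposition 1(b). ∎

## III. The derivative estimators

In Propositions 4–6, all initial states lie in $[0,c]$. The choice $\gamma_n=\gamma_0/n$ gives the conditions of [14].

### A. Finite differences

Take deterministic $c_n>0$ and set $\theta_n^\pm=\pi_\Theta(\theta_n\pm c_n)$. Simulate $t_n$ customers at each of these values, from states $s_n^\pm$, and let $h_n^\pm$ be the total sojourn times. The two subruns may be independent or may share their random numbers. Put

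$$Y_n=C'(\theta_n)+\frac{h_n^+-h_n^-}{(\theta_n^+-\theta_n^-)t_n}.\tag{4}$$

The bias caused by the initial states is

$$\beta_n^I=\frac{[w_{t_n}(\theta_n^+,s_n^+)-w_{t_n}(\theta_n^+,s_n)]-[w_{t_n}(\theta_n^-,s_n^-)-w_{t_n}(\theta_n^-,s_n)]}{(\theta_n^+-\theta_n^-)t_n}.$$

It vanishes if $s_n^\pm=s_n$.

**Proposition 4.** *Let Assumption A hold. Suppose that $t_n\to\infty$, $c_n\to0$, $\sum_n\gamma_n^2\,(1+t_n^{-1}c_n^{-2})<\infty$, and $\beta_n^I\to0$ almost surely. Then SA with (4) converges to $\theta^*$ almost surely.* ∎

### B. Likelihood ratios

This subsection alone needs a density.

**Assumption B.** *The service time has a density $b_\theta$. The set $\{b_\theta>0\}$ does not depend on $\theta$, and $b_\theta(\zeta)$ is continuously differentiable in $\theta$. For each $\theta_0\in\Theta$ and $\kappa>1$, there are an open interval $\Upsilon$ with $\theta_0\in\Upsilon\subset\bar\Theta$ and a point $\bar\theta\in\bar\Theta$ such that*

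$$\sup_{\theta\in\Upsilon}\frac{b_\theta(\zeta)}{b_{\bar\theta}(\zeta)}\le\kappa\quad\text{a.s.},\qquad E_{\bar\theta}\Big[\sup_{\theta\in\Upsilon}\Big|\frac{\partial}{\partial\theta}\ln b_\theta(\zeta)\Big|^4\Big]<\infty .$$

Let $d_i=\frac{\partial}{\partial\theta}\ln b_\theta(\zeta_i)$ and $S_t=d_1+\dots+d_t$. The truncated-horizon estimator, computed at $\theta_n$ from state $s_n$, is

$$Y_n=C'(\theta_n)+h_{t_n}S_{t_n}/t_n .\tag{5}$$

For the regenerative estimator, simulate $t_n$ busy cycles at $\theta_n$, starting empty. For a quantity $A$ attached to a cycle, with values $A_j$ on cycles of lengths $\tau_j$, write

$$\hat a(A)=\frac{\sum_{j=1}^{t_n}A_j}{\sum_{j=1}^{t_n}\tau_j},\qquad a(A)=\frac{E_{\theta,0}[A]}{E_{\theta,0}[\tau]} .$$

The estimator is

$$Y_n=C'(\theta_n)+\hat a(h_\tau S_\tau)-\hat a(h_\tau)\,\hat a(\tau S_\tau).\tag{6}$$

**Proposition 5.** *Let Assumptions A and B hold, and let $t_n\to\infty$.*

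*(a) If $\sum_n\gamma_n^2t_n<\infty$, then SA with (5) converges to $\theta^*$ almost surely.*

*(b) If $\sum_n\gamma_n^2<\infty$, then SA with (6) converges to $\theta^*$ almost surely.* ∎

### C. Infinitesimal perturbation analysis

Resetting the accumulator at each iteration gives the truncated-horizon and regenerative estimators

$$Y_n=C'(\theta_n)+h'_{t_n}/t_n,\tag{7}$$

$$Y_n=C'(\theta_n)+\hat a(h'_\tau).\tag{8}$$

**Proposition 6.** *Let Assumption A hold, $t_n\to\infty$ and $\sum_n\gamma_n^2<\infty$. Then SA with (7), or with (8), converges to $\theta^*$ almost surely.* ∎

In the last variant, a single queue starts from $s\in[0,c]$ with a zero accumulator and runs without interruption. As in the proof of Proposition 7 of [14], its state is never projected on $[0,c]$. Customers are numbered consecutively, and iteration $n$ serves the set $I_n$ of the next $t_n$ customers at parameter $\theta_n$. The sum $D_i$ in (1) covers the whole busy period, including customers from earlier iterations. Put

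$$Y_n=C'(\theta_n)+\frac1{t_n}\sum_{i\in I_n}D_i .\tag{9}$$

**Proposition 7.** *Let Assumption A hold. For any deterministic $t_n\ge1$, in particular for constant $t_n$, SA with (9) converges to $\theta^*$ in mean square, and hence in probability.* ∎

## IV. The original hypotheses

**General parameters.** Under Assumption 2 of [14], take $f(\theta,u)=B_\theta^{-1}(u)$ and $\bar f=\tilde B^{-1}$. Its parts (iii), (iv), (v) and (vii) give A(i) and A(ii). Its parts (i), (ii) and (v) give Assumption B, the supremum in (43) of [14] being understood in absolute value. Condition A(iii) is the hypothesis on $C$ used throughout [14].

**Scale parameters.** Under Assumption 1 of [14], $\zeta=\theta Z$, where $Z$ has distribution $B$, a positive and continuously differentiable density, and an exponential moment. The queue is stable at $u_0$. Assumption A therefore holds with envelopes $u_0Z$ and $Z$.

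Part (iii) of that assumption gives the two bounds of Assumption B with some $\bar\theta>\theta_0$. We must check that $\bar\theta\le u_0$, and it suffices to do so for $\kappa$ near 1. Integrating $b_{\theta_0}\le\kappa b_{\bar\theta}$ over $[0,\theta_0]$ gives $B(1)\le\kappa B(\theta_0/\bar\theta)$. This forces $\bar\theta\le u_0$ when $\kappa<B(1)/B(\theta_0/u_0)$, and that ratio exceeds 1.

Propositions 4–7 thus contain Propositions 3, 5, 6 and 7 of [14], under either of its assumptions. Several of its conditions are no longer needed:

- the bounded interarrival density and the bounded variation of $(\gamma_n)$, in the fixed-length case;
- the eighth moment of the score, for LR;
- a service-time density, for FD and IPA;
- monotonicity of the service time in $\theta$.

## V. Conclusion

For this queue, convergence of SA requires only that each estimator be an approximate subgradient in the direction of the optimum. Convexity supplies that property, even while the parameter is changing. We have not proved rates, nor almost sure convergence for (9), and neither is part of the theorem of [14]. We have also left aside its structural by-products, such as uniform convergence of derivatives, because the proof does not use them. The argument for Proposition 7 relies mainly on a maximum formula and on geometric loss of memory, so it would be natural to try it on other max-plus systems.

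## Appendix I. The convergence criterion

PROOF of Proposition 1. Since $\theta^*\in\Theta$, the projection in (2) does not increase the distance to $\theta^*$. Hence

$$(\theta_{n+1}-\theta^*)^2\le(\theta_n-\theta^*)^2-2\gamma_n(\theta_n-\theta^*)Y_n+\gamma_n^2Y_n^2 .\tag{10}$$

By compactness and uniqueness of the minimizer, for each $\delta>0$ there is a $\lambda>0$ such that

$$\Delta(\theta)\ge\lambda\big((\theta-\theta^*)^2-\delta\big)\quad\text{for all }\theta\in\Theta .\tag{11}$$

In both cases we shall obtain numbers $x_n\ge0$ and $\Delta_n$, with $\Delta_n\ge\lambda(x_n-\delta)$ for every such pair $(\delta,\lambda)$, that satisfy

$$x_{n+1}\le x_n-2\gamma_n(\Delta_n-\rho_n)+e_n,\qquad\limsup_n\rho_n\le0,\qquad\textstyle\sum_ne_n\text{ converges}.\tag{12}$$

These relations imply $x_n\to0$. Indeed, fix $\delta$ and put $y_n=x_n+\sum_{k\ge n}e_k-3\delta$. For large $n$ we have $\sum_{k\ge n}e_k\le\delta$, $\rho_n\le\lambda\delta$ and $2\lambda\gamma_n\le1$. Then $\Delta_n-\rho_n\ge\lambda y_n$, so $y_{n+1}\le(1-2\lambda\gamma_n)y_n$. Since $\sum\gamma_n=\infty$, we get $y_n^+\to0$. Thus $\limsup x_n\le3\delta$ for every $\delta>0$.

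For (a), take expectations in (10) and (11). This gives (12) with $x_n=E(\theta_n-\theta^*)^2$, $\Delta_n=E\Delta(\theta_n)$, $e_n=0$ and

$$\rho_n=E[\Delta(\theta_n)-(\theta_n-\theta^*)Y_n]+\gamma_nEY_n^2/2 .$$

For (b), work on a fixed path, with $x_n=(\theta_n-\theta^*)^2$, $\Delta_n=\Delta(\theta_n)$ and

$$\rho_n=\Delta(\theta_n)-(\theta_n-\theta^*)G_n,\qquad e_n=\gamma_n^2Y_n^2-2\gamma_n(\theta_n-\theta^*)\epsilon_n .$$

By (3) and the boundedness of $(G_n)$, the series $\sum\gamma_n^2Y_n^2$ is almost surely finite. Also by (3), the partial sums of $\sum\gamma_n(\theta_n-\theta^*)\epsilon_n$ form an $L^2$-bounded martingale, and so converge almost surely. ∎

## Appendix II. Proofs for the queue

Assumption A is in force. The constants $K<\infty$ and $q\in(0,1)$ may change from line to line. They never depend on the indices, the initial state or the parameter values.

### A. Two basic estimates

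Let customer $j$ be served at an arbitrary random parameter $\vartheta_j\in\bar\Theta$, so that $\zeta_j=f(\vartheta_j,U_j)$. Write $\Gamma_j=\Gamma(U_j)$. Unrolling Lindley's recursion gives

$$X_i=\max_{1\le k\le i}R_{k,i}=R_{v_i,i},\qquad R_{k,i}=s\,1\{k=1\}+\sum_{j=k}^i\zeta_j-\sum_{j=k}^{i-1}\nu_j .\tag{13}$$

For $1\le m\le i$, let $X_i^m$ be the same maximum restricted to $k>i-m$, with $s$ replaced by 0. It is the sojourn time that customer $i$ would have if customer $i-m+1$ found the system empty. We write $X_i(\theta)$, $X_i^m(\theta)$ and $R_{k,i}(\theta)$ for the values obtained from the same inputs when every $\vartheta_j$ is replaced by $\theta$.

**Proposition 8.** *On every path, and for every $\theta\in\bar\Theta$,*

$$(\vartheta_i-\theta)D_i\ \ge\ X_i-X_i(\theta)-V_i,\qquad\text{where}\quad V_i=\sum_{j=v_i}^i\Gamma_j|\vartheta_j-\vartheta_i| .\tag{14}$$

PROOF. Keep the index $v_i$ of the actual path. By (13) and the convexity of $f(\cdot,U_j)$,

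$$X_i(\theta)\ge R_{v_i,i}(\theta)\ge X_i+\sum_{j=v_i}^iZ_j(\theta-\vartheta_j)\ge X_i+(\theta-\vartheta_i)D_i-V_i .\qquad∎$$

**Proposition 9.** *Uniformly over all parameter sequences, and for $j,m\le i$:*

*(a) $P(v_i\le j)\le Kq^{i-j}$, and $\|X_i\|_p$ is bounded for each $p<\infty$.*

*(b) $X_i\ge X_i^m$ and $\|X_i-X_i^m\|_2\le Kq^m$.*

*(c) $\|\Gamma_j1\{v_i\le j\}\|_3\le Kq^{i-j}$ and $\|D_i\|_3\le K$.*

*(d) If $s=0$, then $P(\tau\ge i)\le Kq^i$. If the variables $Q_i$ are bounded in $L^{p'}$ and $1\le p<p'$, then $\sum_{i\le\tau}Q_i$ is bounded in $L^p$.*

PROOF. The function $\eta\mapsto Ee^{\eta(\bar f(U_1)-\nu_1)}$ is finite for small $\eta\ge0$, equals 1 at 0, and has negative right derivative there. Fix a small $\eta>0$ at which its value $q$ is below 1. Since

$$R_{k,i}\le c+\bar f(U_i)+\sum_{j=k}^{i-1}\big(\bar f(U_j)-\nu_j\big),$$

we have $Ee^{\eta R_{k,i}}\le Kq^{i-k}$. Summing over $k$ gives $Ee^{\eta X_i}\le K$. Also, $v_i=k$ implies $R_{k,i}=X_i\ge0$, so $P(v_i=k)\le Kq^{i-k}$. This proves (a).

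By (13), $0\le X_i-X_i^m\le X_i1\{v_i\le i-m+1\}$. So (b) follows from (a) and the Cauchy–Schwarz inequality.

For (c), Hölder's inequality gives $\|\Gamma_j1\{v_i\le j\}\|_3\le\|\Gamma_j\|_4P(v_i\le j)^{1/12}$. Sum over $j$ to bound $D_i$.

For (d), note that $\{\tau\ge i\}=\{v_i=1\}$ and

$$\Big\|\sum_{i\le\tau}Q_i\Big\|_p\le\sum_{i\ge1}\|Q_i\|_{p'}\,P(\tau\ge i)^{1/p-1/p'} .\qquad∎$$

PROOF of Proposition 2. The mean $\mu_m(\theta)=EX_i^m(\theta)$ depends on neither $i$ nor $s$, and equals $E_{\theta,0}X_m$. By Proposition 9(b), $|E_{\theta,s}X_i-\mu_m(\theta)|\le Kq^m$ for $i\ge m$. Taking $s=0$ shows that $\mu_m(\theta)$ is a Cauchy sequence. Its limit $w(\theta)$ satisfies

$$|\mu_m(\theta)-w(\theta)|\le Kq^m,\qquad|E_{\theta,s}X_i-w(\theta)|\le Kq^i .\tag{15}$$

Summing over $i$ proves (b) and identifies $w$ as the limit of $w_t/t$.

At a constant parameter, $V_i=0$. Averaging (14) over $i\le t$ and taking expectations gives the subgradient in (a), and Proposition 9(c) gives the bound on $h'_t/t$. A function with a subgradient bounded by $K$ at every point is convex and $K$-Lipschitz. Both properties pass to the limit $w$.

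For $j<i$, the variables $X_j$ and $X_i^{i-j}$ depend on disjoint sets of inputs. Hence

$$|\mathrm{Cov}(X_j,X_i)|=|\mathrm{Cov}(X_j,X_i-X_i^{i-j})|\le Kq^{i-j},$$

and summing proves (c). ∎

### B. IPA with the accumulator retained

PROOF of Proposition 7. Here $\vartheta_i=\theta_n$ for $i\in I_n$. Proposition 9(c) gives $\|Y_n\|_2\le K$, so $\|\theta_{n+1}-\theta_n\|_2\le K\gamma_n\to0$. Consequently, for each fixed $l$,

$$\|\vartheta_i-\vartheta_{i-l}\|_2\to0\quad\text{as }i\to\infty .\tag{16}$$

We take expectations in (14), with $\theta=\theta^*$, and treat the three terms on the right.

First, $EX_i(\theta^*)\to w(\theta^*)$ by (15).

Second, by Cauchy–Schwarz and Proposition 9(c),

$$EV_i\le K\sum_{l=0}^{i-1}q^l\,\|\vartheta_i-\vartheta_{i-l}\|_2 .$$

This tends to 0 by (16) and dominated convergence, since $\Theta$ is bounded.

Third, fix $m$ and put $k=i-m+1$. From (13),

$$X_i\ge X_i^m\ge X_i^m(\vartheta_k)-\sum_{j=k}^i\Gamma_j|\vartheta_j-\vartheta_k| .$$

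The last sum has $m$ terms, and its mean tends to 0 by (16). The parameter $\vartheta_k$ is determined by $\theta_1$ and the inputs of customers before $k$. The function $X_i^m(\cdot)$ involves only the inputs of customers $k,\dots,i$. By independence and (15),

$$EX_i^m(\vartheta_k)=E\mu_m(\vartheta_k)\ge Ew(\vartheta_k)-Kq^m .$$

Since $w$ is Lipschitz, (16) allows us to replace $\vartheta_k$ by $\vartheta_i$ in the limit. Thus $\liminf_i[EX_i-Ew(\vartheta_i)]\ge-Kq^m$, for every $m$.

Together, these facts give

$$\liminf_{i\to\infty}E\big[(\vartheta_i-\theta^*)D_i-w(\vartheta_i)+w(\theta^*)\big]\ge0 .$$

Average over $i\in I_n$ and add $(\theta_n-\theta^*)C'(\theta_n)\ge C(\theta_n)-C(\theta^*)$. The result is the remaining hypothesis of Proposition 1(a). ∎

### C. Growing run lengths

Each proof now consists of writing $Y_n$ in the form required by Proposition 3.

PROOF of Proposition 4. Let $g_n$ be the slope of the chord of $\varphi=w_{t_n}(\cdot,s_n)/t_n$ over $[\theta_n^-,\theta_n^+]$. The convex function $\varphi(\theta)-g_n\theta$ has equal values at the two endpoints, so it has a minimizer $\xi_n$ between them. Thus $g_n$ is a subgradient of $\varphi$ at $\xi_n$, and $|\xi_n-\theta_n|\le c_n$.

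Put $\epsilon_n^\pm=h_n^\pm-w_{t_n}(\theta_n^\pm,s_n^\pm)$. Then

$$Y_n=C'(\theta_n)+g_n+\beta_n^I+\epsilon_n,\qquad\epsilon_n=\frac{\epsilon_n^+-\epsilon_n^-}{(\theta_n^+-\theta_n^-)t_n}.$$

Conditioning on the history and the relevant initial state gives $E_n\epsilon_n^\pm=0$ and, by Proposition 2(c), $E(\epsilon_n^\pm)^2\le Kt_n$. Since $\theta_n^+-\theta_n^-\ge\min(c_n,u_1-\ell_1)$, we obtain $E\epsilon_n^2\le K/(t_nc_n^2)$. Apply Proposition 3(ii). ∎

The regenerative estimators need two facts. The first is the renewal-reward theorem [22]: if a sequence $(Q_i)$ splits into i.i.d. cycles, with $E\tau<\infty$ and $E\sum_{i\le\tau}|Q_i|<\infty$, then

$$\frac1t\,E\sum_{i\le t}Q_i\ \to\ \frac{E\sum_{i\le\tau}Q_i}{E\tau}.\tag{17}$$

The second concerns $\hat a$ at a fixed parameter. Its denominator is at least $t_n$, and the variables $A_j-a(A)\tau_j$ are i.i.d. and centered. Therefore

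$$\|\hat a(A)\|_p\le\|A\|_p,\qquad\|\hat a(A)-a(A)\|_2\le\frac{\|A-a(A)\tau\|_2}{\sqrt{t_n}} .\tag{18}$$

By Proposition 9(a) and (d), every moment of $\tau$ and of $h_\tau$ is bounded uniformly in $\theta$.

PROOF of Proposition 6. In both cases put $\epsilon_n=Y_n-E_nY_n$. For (7), Proposition 2(a) shows that Proposition 3(ii) applies, with $\xi_n=\theta_n$, $\beta_n=0$ and $E\epsilon_n^2\le K$.

For (8), Proposition 9(c) and (d) give $\|h'_\tau\|_2\le K$. By (17), $a(h'_\tau)$ is the limit of the subgradients $E_{\theta,0}[h'_t/t]$. Letting $t\to\infty$ in the subgradient inequality shows that it is a subgradient of $w$ at $\theta$. Take its value at $\theta_n$ as $g_n$. By (18), $|\beta_n|\le K/\sqrt{t_n}$ and $E\epsilon_n^2\le K$. Apply Proposition 3(i). ∎

PROOF of Proposition 5. Let $T$ be a constant $t$, or let $T=\tau$ with $s=0$. Let $H$ be $1$, $T$ or $h_T$, regarded as a function of $(\zeta_j,\nu_j)_{j\le T}$. We first show that, for $\theta\in\Theta$,

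$$\frac{d}{d\theta}E_\theta[H]=E_\theta[HS_T].\tag{19}$$

Fix $\theta_0\in\Theta$. By Proposition 9(d), we can choose $\kappa>1$ such that $E_\theta[\kappa^{4T}]<\infty$ for all $\theta\in\bar\Theta$. Take $\Upsilon$ and $\bar\theta$ from Assumption B, and put $\Lambda_j=\sup_{\theta\in\Upsilon}|\frac{\partial}{\partial\theta}\ln b_\theta(\zeta_j)|$. Splitting according to the value of the stopping time $T$ gives, for $\theta\in\Upsilon$,

$$E_\theta[H]=E_{\bar\theta}[HL_\theta],\qquad L_\theta=\prod_{j\le T}\frac{b_\theta(\zeta_j)}{b_{\bar\theta}(\zeta_j)} .$$

The derivative of $HL_\theta$ is $HL_\theta S_T$, whose absolute value is at most $H\kappa^T\sum_{j\le T}\Lambda_j$. Under $\bar\theta$, these three factors lie in $L^4$, $L^4$ and $L^2$, by Proposition 9. Their product is integrable, so dominated convergence proves (19).

Taking $H=T=1$ shows that $E_\theta d_1=0$. Also, $E_\theta d_1^4\le\kappa E_{\bar\theta}\Lambda_1^4$ on $\Upsilon$. Finitely many such intervals cover $\Theta$, so $\|d_1\|_4\le K$ on $\Theta$. In both parts below, $\epsilon_n=Y_n-E_nY_n$.

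(a) By (19), the mean of $h_tS_t/t$ is the derivative of the convex function $w_t(\cdot,s)/t$, and hence a subgradient. The $d_j$ are i.i.d. and centered, so $ES_t^4\le3t^2Ed_1^4$. Hence

$$\|h_tS_t/t\|_2\le\|h_t/t\|_4\,\|S_t\|_4\le K\sqrt t .$$

Proposition 3(ii) applies, with $\xi_n=\theta_n$, $\beta_n=0$ and $E\epsilon_n^2\le Kt_n$.

(b) By (17), $w=a(h_\tau)$. The quotient rule and (19) give

$$w'=a(h_\tau S_\tau)-a(h_\tau)\,a(\tau S_\tau).$$

By Proposition 9(d), $S_\tau$ is bounded in $L^p$ for each $p<4$. So $h_\tau S_\tau$ and $\tau S_\tau$ are bounded in $L^3$. By (18), each of the three ratios in (6) is bounded in $L^2$ and lies within $K/\sqrt{t_n}$ of its target in $L^2$, conditionally on $\theta_n$. Cauchy–Schwarz then gives

$$|E_nY_n-C'(\theta_n)-w'(\theta_n)|\le K/\sqrt{t_n}.$$

Finally, (18) and Hölder's inequality bound the conditional $L^2$ norm of $Y_n-C'(\theta_n)$ by

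$$\|h_\tau S_\tau\|_2+\|h_\tau\|_6\,\|\tau S_\tau\|_3\le K .$$

Apply Proposition 3(i) with $g_n=w'(\theta_n)$. ∎
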